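# A Sharp Threshold for Preference Optimization with Active Queries and Pseudo-Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Active direct preference optimization (ADPO) asks for a human label only when the model's own reward margin is at most a threshold $\gamma$, and otherwise trains on its own prediction. Ji, He and Gu introduced the method and left its analysis open. We analyze it for linear reward models with smoothed features, and prove that it has a phase transition at $\gamma=\pi/\sqrt3$, the standard deviation of the logistic distribution. Below this value, ADPO makes $\Theta(T^{2/3})$ queries in $T$ rounds. Above it, or at any threshold once the pseudo-labels are removed, it makes $\Theta(T)$ queries for small step sizes. The critical value does not depend on the dimension $d$, the features or the annotators, and it persists against an adaptive adversary.

Below the threshold, ADPO also learns something different from DPO: it descends the zero-one preference error. When the majority preference is linear, its averaged iterate has squared error $O(d/N)$ after $N$ labels, including for annotator populations on which DPO is inconsistent. This rate is optimal among all active learners when $d\ge\log T$. Under the same assumptions, no passive learner improves on $(d/N)^{4/5}$.

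## 1 Introduction

Language models are commonly aligned by training on pairwise human comparisons, either through a reward model (Christiano et al., 2017) or by direct preference optimization (DPO; Rafailov et al., 2023). Prompts and responses are cheap to produce and human judgments are not. It is therefore natural to let the learner decide which comparisons are worth labeling.

Ji, He and Gu (2024) proposed two ways to do so. The first, APPO, makes $\tilde O(d^2/\Delta^2)$ queries in a linear dueling bandit with gap $\Delta$. It relies on an inverse covariance matrix and does not transfer to large models. The second, ADPO, is the one they ran. It queries a pair when the absolute reward margin is at most $\gamma$, and otherwise uses the sign of the margin as a pseudo-label. Its theoretical analysis is the open problem of their paper.

Their experiments raise three questions. Pseudo-labels carry no new information about the annotators, so why does removing them increase the number of queries? Why does the advantage over DPO nearly vanish at $\gamma=1.8$? And how can ADPO outperform DPO, which sees every label?

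We answer these questions for the unmodified ADPO update with a linear reward model and batch size one. Near the decision boundary, human labels shrink the parameter norm on average and pseudo-labels enlarge it. The balance is one explicit integral, whose value is $\pi^2/3-\gamma^2$. When it is positive, the norm diverges, and a fixed threshold on the margin becomes a shrinking band around the boundary. The band shrinks at the speed that an optimal active learner needs. Our contributions are as follows.

- **A phase transition.** ADPO makes $\Theta(T^{2/3})$ queries if $\gamma<\pi/\sqrt3$. For small step sizes it makes $\Theta(T)$ queries if $\gamma>\pi/\sqrt3$, and the variant without pseudo-labels does so for every $\gamma$ (Theorem 5.1). No preference model is assumed, and the data may depend on the history. For Gaussian features we find the exact phase boundary for every step size $\eta\le1/d$, and the exact leading constant of the query count.
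- **What ADPO learns.** Below the threshold, ADPO finds stationary points of the zero-one preference error (Theorem 5.3). If the majority preference is linear, ADPO finds its direction, with $O(d^{2/3}T^{1/3})$ regret and $\Theta(d^{1/3}T^{2/3})$ queries (Theorem 5.4).
- **Lower bounds.** These rates are optimal for the number of labels used when $d\ge\log T$, and passive learning is polynomially worse (Theorem 5.6). Some smoothness is necessary: under the gap assumption that suffices for APPO, ADPO can have linear regret for every threshold and step size (Proposition 5.7).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma(m)=1/(1+e^{-m})$, and $\varphi$ for the standard normal density. For a unit vector $u$, let $P_u=I-uu^\top$. The *direction* of $\theta$ is $\theta/\|\theta\|$, or a fixed unit vector if $\theta=0$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything before round $t$, and $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$.

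The positive constants $c,C,\rho_0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on the constant $K$ of Section 3 and on the update rule, including $\gamma$. They do not depend on $d$, $\eta$, $T$ or the initialization. The values of $c$ and $C$ may change between lines.

## 2 Related Work

**RLHF with Active Queries.** Sekhari et al. (2023) and Ji et al. (2024) bound regret and queries by maintaining confidence sets in a well-specified preference model. Zhao and Jun (2026) obtain instance-dependent label bounds through experimental design. Margin-based selection for DPO is studied empirically by Muldrew et al. (2024) and Oh et al. (2026), and Xu et al. (2026) combine human labels with self-generated ones. We know of no earlier theoretical analysis of ADPO.

**Uncertainty Sampling.** Guillory et al. (2009) viewed online active learning as non-convex optimization, and Raj and Bach (2022) proved convergence of a randomized uncertainty rule. Mussmann and Liang (2018) showed that uncertainty sampling with a fixed band descends a *smoothed* zero-one loss. Theorem 5.3 builds on their viewpoint, with the difference that in ADPO the smoothing vanishes by itself.

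Margin-based active learning (Balcan et al., 2007) shrinks the band on a prescribed schedule. Zhang and Li (2021) reach angle $\epsilon$ in this way with $\tilde O(d/\epsilon^2)$ labels, under a pointwise version of our Assumption 3.4 and without smoothness of the preferences. The exponent in Theorem 5.4 is thus known for a purpose-built algorithm. Our result is that ADPO attains it with a constant threshold and step size, and without logarithmic factors. The correlation argument in Lemma A.5(a) follows their work and Diakonikolas et al. (2020).

**Self-Training.** Pseudo-labeling (Lee, 2013) is closely related to entropy minimization (Grandvalet and Bengio, 2004), and has been analyzed for linear classifiers by Chen et al. (2020) and Frei et al. (2022). Wang et al. (2017) combined it with uncertainty sampling in deep learning. Gentile et al. (2022) used pseudo-labels certified by confidence bounds. To our knowledge, the critical threshold has not been observed before.

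**Heterogeneous Preferences.** Aouad et al. (2025) show that the logistic estimator is inconsistent for the mean reward of a symmetric population. They recover its direction at rate $N^{-1/3}$ by minimizing the empirical zero-one loss, which is NP-hard in general. This is the maximum score estimator of Manski (1975). Our passive lower bound is a dimension-explicit version of the smoothness barrier of Horowitz (1993). Castro and Nowak (2008) showed that active learning can improve rates under noise conditions of this kind.

## 3 Preliminaries

In round $t$ the learner receives a prompt $x_t$ and two responses $y_t^1,y_t^2$, with feature difference
$$z_t=\phi(x_t,y_t^1)-\phi(x_t,y_t^2)\in\mathbb R^d,\qquad d\ge2.$$
It recommends one response. It may then query the label $o_t\in\{\pm1\}$, where $o_t=1$ means that the annotator prefers $y_t^1$. Let $\mathrm{Query}(T)$ be the number of queries in the first $T$ rounds.

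The learner's reward margin is $\langle\theta,z_t\rangle$. This is the margin of a linear reward head. It is also the implicit DPO margin of the log-linear policy $\pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)\exp(\langle\theta,\phi(x,y)\rangle/\beta)$.

We use a smoothed model of the data, in the spirit of Kannan et al. (2018). Fix $K\ge1$.

**Assumption 3.1 (Smoothed data).** In each round the environment draws a pair $(\zeta_t,b_t)$ from a law that may depend on the whole history.

- The vector $\zeta_t$ satisfies $\mathbb E_t\langle v,\zeta_t\rangle^8\le K^8$ for every unit $v$.
- The function $b_t:\mathbb R^d\to[-1,1]$ is $K$-Lipschitz.
- The learner sees $z_t=\zeta_t+w_t$, where $w_t\sim N(0,I_d)$ is independent of everything drawn before it. The label has conditional mean $b_t(z_t)$.

**Remark 3.2.** This is the only assumption needed for the phase transition. It allows on-policy responses, features produced by a backbone that is itself being trained, and drifting or intransitive preferences. Constant functions $b_t$ cover the case where the learner injects the noise $w_t$ and the annotator never sees it. The unit noise variance is a choice of scale.

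The results on what ADPO learns use two further assumptions.

**Assumption 3.3 (Stationarity).** The law of $(\zeta_t,b_t)$ depends neither on $t$ nor on the history. The function $b_t$ is twice continuously differentiable, with $\|\nabla^2b_t\|\le K$.

**Assumption 3.4 (Linear majority preference).** There is a fixed unit vector $u^*$ such that, for all $z$,
$$\operatorname{sign}(\langle u^*,z\rangle)\,b_t(z)\ \ge\ K^{-1}\min\{|\langle u^*,z\rangle|,1\}\,e^{-|\langle\xi_t,z\rangle|}.$$
Here $\xi_t$ is a vector drawn together with $(\zeta_t,b_t)$, and $\mathbb E_t[\|\xi_t\|^2+\langle\xi_t,\zeta_t\rangle^2]\le K^2$.

**Remark 3.5.** With $\xi_t=0$, this covers the Bradley–Terry model, unknown links, and annotators whose reliability depends on the prompt. It also covers symmetric populations. Suppose that the annotator follows the Bradley–Terry model with parameter $\theta^*+\xi$ or $\theta^*-\xi$, each with probability $1/2$. Let $\theta^*\neq0$, and let $\xi$ be bounded and independent of $\zeta$. With $s=\langle\theta^*,z\rangle$,
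$$b(z)=\frac{\sinh s}{\cosh s+\cosh\langle\xi,z\rangle},\qquad |b(z)|\ge\tfrac12\tanh|s|\;e^{-|\langle\xi,z\rangle|}.$$
So $u^*$ is the direction of the mean reward $\theta^*$.

Under Assumption 3.4, we measure regret on the recommended response, as Ji et al. (2024) do. If the recommendation in round $t$ is $\hat o_t\in\{\pm1\}$, then
$$\mathrm{Regret}(T)=\sum_{t\le T}|\langle u^*,z_t\rangle|\,\mathbf 1\{\hat o_t\ne\operatorname{sign}\langle u^*,z_t\rangle\}.$$

## 4 Algorithm

Algorithm 1 is ADPO with batch size one.

> **Algorithm 1: ADPO** (Ji et al., 2024)
>
> **Require:** threshold $\gamma>0$, step size $\eta>0$, initial parameter $\theta_1$.
>
> For $t=1,2,\dots$:
> 1. Observe $z_t$ and compute $m_t=\langle\theta_t,z_t\rangle$.
> 2. If $|m_t|\le\gamma$, query and set $\tilde o_t=o_t$. Otherwise set $\tilde o_t=\operatorname{sign}(m_t)$.
> 3. Update $\theta_{t+1}=\theta_t+\eta\,\tilde o_t\,\sigma(-\tilde o_tm_t)\,z_t$.

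We assume $\eta\le1/d$ throughout. This is the natural scale, since $\|z_t\|^2$ is of order $d$.

**A Common Form for the Update.** Since $o\,\sigma(-om)=o/2-\tanh(m/2)/2$ for $o=\pm1$, the update is
$$\theta_{t+1}=\theta_t+\eta\psi_tz_t,\qquad \psi_t=\frac{o_t}{2}\mathbf 1\{|m_t|\le\gamma\}+g(m_t).\tag{4.1}$$
Here $g$ is the odd function with $g(m)=\sigma(-m)-\frac12\mathbf 1\{m\le\gamma\}$ for $m>0$.

We analyze all rules of this form together. Call a measurable function $h$ *tame* if $|h(m)|\le Ce^{-|m|/C}$. Call the rule (4.1) *admissible* if $g$ is odd and tame and $\sup_{|m|\le\gamma}|g(m)|<1/2$. Every rule below is admissible.

**The Index of a Rule.** Define
$$\lambda=2\int_{\mathbb R}m\,g(m)\,dm,\qquad V=\frac\gamma2+\int_{\mathbb R}g(m)^2\,dm.$$
We call $\lambda$ the *index*. To first order in $\eta$, one step changes $\|\theta\|^2$ by $2\eta m\psi$. When $\|\theta\|$ is large, the law of the data is nearly constant across the thin slab on which $\psi$ is not negligible. The human label then contributes an odd function of $m$, which integrates to zero, and only $\lambda$ remains.

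For ADPO, the identity $\int_0^\infty m\,\sigma(-m)\,dm=\pi^2/12$ gives
$$\lambda=\frac{\pi^2}{3}-\gamma^2.\tag{4.2}$$
Without pseudo-labels, $g$ vanishes outside $[-\gamma,\gamma]$, and
$$\lambda=-2\int_0^\gamma m\tanh(m/2)\,dm<0.\tag{4.3}$$
More generally, suppose that step 3 uses $\psi_t=(1+\tilde o_t)/2-F(m_t)$, where $F$ is a continuous symmetric distribution function with exponential tails and $F(\gamma)<1$. Then $\lambda=\operatorname{Var}(F)-\gamma^2$.

**Output.** Let $\rho_t=\|\theta_t\|$ and let $u_t$ be the direction of $\theta_t$. Let $\bar u_t$ be the direction of $\sum_{s\le t}\theta_s$. The learner recommends by the sign of either $\langle u_t,z_t\rangle$ or $\langle\bar u_t,z_t\rangle$. This choice affects neither training nor queries.

## 5 Theoretical Analysis

Our main result is that the sign of the index determines the query complexity.

**Theorem 5.1 (Phase transition).** Suppose that Assumption 3.1 holds. Let $\theta_1$ be arbitrary, including $\theta_1=0$.

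**(a)** If $\lambda>0$, then almost surely, for all large $T$,
$$\|\theta_T\|\asymp(\eta T)^{1/3},\qquad \mathrm{Query}(T)\asymp\eta^{-1/3}T^{2/3}.\tag{5.1}$$
If also $\rho_1\ge\rho_0$, then with probability at least $1-C\eta/\rho_1$, (5.1) holds for all $T\ge\rho_1^3/\eta$.

**(b)** If $\lambda<0$ and $\eta\le c/d$, then $\mathbb E\,\mathrm{Query}(T)\ge cT-C\rho_1^3/\eta$. Moreover $\liminf_T\mathrm{Query}(T)/T\ge c$ almost surely.

**(c)** Suppose that the features are standard Gaussian, that is, $\zeta_t=0$. Put $\lambda_\eta=\lambda+\eta(d-1)V$. If $\lambda_\eta<0$, then $\liminf_T\mathrm{Query}(T)/T>0$ almost surely. If $\lambda_\eta>0$, then almost surely
$$\lim_{T\to\infty}\frac{\mathrm{Query}(T)}{T^{2/3}}=\gamma\Big(\frac{9}{\pi\eta\lambda_\eta}\Big)^{1/3}.$$

**(d)** For any $\lambda$, we have $\mathbb E\,\mathrm{Query}(T)\ge c\,\eta^{-1/3}T^{2/3}$ whenever $T\ge(1+\rho_1^3)/\eta$.

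**Remark 5.2.** By (4.2), the small-step critical threshold of ADPO is $\pi/\sqrt3\approx1.814$. This corresponds to a predicted preference probability of about $0.86$. By (4.3), the rule without pseudo-labels saves at most a constant factor at small step sizes, whatever its threshold.

The limit in (c) does not involve the preferences, and it is the same when the labels are fair coin flips. A falling query rate is therefore not, by itself, evidence that the model is learning.

We next determine what is learned. Under Assumption 3.3, let $\mathrm{err}(\theta)=\mathbb P(o\langle\theta,z\rangle<0)$ be the probability of disagreeing with the annotator.

**Theorem 5.3 (Zero-one error).** Suppose that Assumptions 3.1 and 3.3 hold, $\lambda>0$ and $\rho_1\ge\rho_0$. There is an event $\mathcal E$ of probability at least $1-C\eta/\rho_1$ such that, for all $T\ge\rho_1^3/\eta$,
$$\frac1T\sum_{t=T}^{2T-1}\mathbb E\big[\|\nabla\mathrm{err}(u_t)\|^2;\mathcal E\big]\le C(\eta T)^{-1/3}.$$

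**Theorem 5.4 (Regret and label complexity).** Suppose that Assumptions 3.1 and 3.4 hold and $\lambda>0$. If $\rho_1\ge\rho_0$ and $\langle u_1,u^*\rangle\ge-1/2$, there is an event $\mathcal E$ of probability at least $1-C\eta/\rho_1$ on which (5.1) holds for all $T\ge\rho_1^3/\eta$, and for which (a) and (b) below hold.

**(a)** Recommending with $u_t$ gives
$$\mathbb E[\mathrm{Regret}(T);\mathcal E]\le C\big(\rho_1^3/\eta+\eta^{-1/3}T^{2/3}\big).$$

**(b)** If Assumption 3.3 also holds, then for $T\ge\rho_1^4/\eta$,
$$\mathbb E\big[\|\bar u_T-u^*\|^2;\mathcal E\big]\le C(\eta T)^{-2/3}.$$
For every $T$, recommending with $\bar u_t$ then gives
$$\mathbb E[\mathrm{Regret}(T);\mathcal E]\le C\big(\rho_1^4/\eta+\eta^{-2/3}T^{1/3}\big).$$

**(c)** Under all three assumptions, the rate holds asymptotically from every initialization, including $\theta_1=0$. For every $M>0$,
$$\limsup_{T\to\infty}\mathbb P\big(\|\bar u_T-u^*\|^2>M(\eta T)^{-2/3}\big)\le C/M.$$

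**Remark 5.5.** A uniformly random $\theta_1$ of norm $\rho_0$ meets the initial condition with probability at least $1-e^{-d/8}$. Take $\eta=1/d$ and $T\ge Cd$. Then ADPO uses $N\asymp d^{1/3}T^{2/3}$ labels and has squared error $O(d/N)$ and regret $O(dT/N)$.

DPO can fail on the same instances. For Gaussian features and annotator parameters $\vartheta$, its population minimizer is proportional to $\mathbb E_\vartheta\big[\mathbb E_z[\sigma'(\langle\vartheta,z\rangle)]\,\vartheta\big]$ (Aouad et al., 2025, Proposition 1). Take standard Gaussian features and two groups of equal size, whose parameters are linearly independent and have different norms. The two weights differ, so even with unlimited labels DPO misses the direction of the mean reward. By Remark 3.5, ADPO finds it.

**Theorem 5.6 (Lower bounds).** Let the features be standard Gaussian, and let the learner know this.

**(a)** Consider any learner that sees $T$ pairs, makes at most $N$ queries and outputs $\hat u$. Put
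$$\varepsilon=\min\Big\{1,\ \frac dN\cdot\frac d{d+\log T}\Big\}.$$
On some Bradley–Terry instance with unit parameter $u^*$, we have $\mathbb P(\|\hat u-u^*\|^2\ge c\varepsilon)\ge1/7$. On some such instance, $\mathbb E\,\mathrm{Regret}(T)\ge c\varepsilon T$.

**(b)** Consider any estimator $\hat u$ based on $N$ independent labeled pairs. On some instance that satisfies Assumptions 3.1, 3.3 and 3.4 with an absolute constant $K$,
$$\mathbb P\big(\|\hat u-u^*\|^2\ge c\min\{1,(d/N)^{4/5}\}\big)\ge1/2.$$

Finally, a gap cannot replace smoothing.

**Proposition 5.7.** For all $\gamma,\eta>0$ there is an i.i.d. Bradley–Terry instance with $d=2$, $\|z_t\|\le3$, $\|\theta^*\|\le4$ and gap $1$ that has the following property. With probability at least $0.9$, ADPO started at zero eventually stops querying and has linear regret.

## 6 Comparison with Reported Experiments

We ran no experiments. The table sets the index beside the LoRA ablations reported by Ji et al. (2024).

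| Method | $\gamma$ | Index $\lambda$ | Queries | Average score |
|---|---|---|---|---|
| ADPO | 1.0 | 2.29 | 16k | 64.26 |
| ADPO | 1.3 | 1.60 | 24k | 64.16 |
| ADPO | 1.5 | 1.04 | 32k | 63.33 |
| ADPO | 1.8 | 0.05 | 43k | 62.08 |
| No pseudo-labels | 0.8–1.2 | negative | 38k–43k | 61.37–61.58 |
| DPO | – | – | 62k | 61.60 |

The gain over DPO decreases with the index and is nearly gone just below $\pi/\sqrt3$. It is absent when the index is negative. These runs use a 7B network, mini-batches and a step-size schedule for one epoch, so the agreement is suggestive and is not a test of the theorems.

## 7 Conclusion and Future Work

Pseudo-labels make the norm of the ADPO parameter grow, and this growth turns a fixed threshold into an optimal schedule for active learning. For small step sizes, the mechanism operates below $\pi/\sqrt3$ and fails above it.

Our results concern a linear head, batch size one and smoothed features, and the constants may be exponential in a power of $K$. The finite-time upper bounds start once the norm exceeds a dimension-free constant. From zero initialization we prove that the growth phase is reached almost surely, but we do not bound the waiting time. That time, the behavior on the boundary $\lambda_\eta=0$, and the extension to autoregressive policies remain open.

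## A Proof of Theorems in Section 5

We first state the lemmas, whose proofs are in Appendix B. For a process $Z$, write $\Delta Z_t=Z_{t+1}-Z_t$. Define
$$Y_t=\rho_t^3,\qquad D_t=\rho_{t+1}^2-\rho_t^2,\qquad\delta_t=u_{t+1}-u_t,\qquad q_t=\mathbf 1\{|m_t|\le\gamma\},$$
$$f_t=\mathbb E_t\varphi(\langle u_t,\zeta_t\rangle),\qquad \Lambda_t=\lambda f_t+\eta V\,\mathbb E_t\big[\varphi(\langle u_t,\zeta_t\rangle)\|P_{u_t}z_t\|^2\big],$$
$$G_t(u)=\mathbb E_t\big[\varphi(\langle u,\zeta_t\rangle)\,b_t(P_uz_t)\,P_uz_t\big].$$

Markov's inequality gives $f_t\ge\varphi(2K)/2$. Also $\mathbb E_t\|z_t\|^8\le d^3\sum_i\mathbb E_tz_{t,i}^8\le Cd^4$. Hence
$$c\le f_t\le1,\qquad\lambda f_t\le\Lambda_t\le\lambda f_t+C\eta d.\tag{A.1}$$

Let $R_t=(\rho_1^3+\eta(t-1))^{1/3}$. If $\rho_1\ge1$, then
$$R_t^3\ge\eta t,\qquad R_T^3\le2\eta T\ \text{ for }T\ge\rho_1^3/\eta,\qquad\sum_{t\ge1}\eta R_t^{-k}\le C\rho_1^{3-k}\ \text{ for }k=4,5.\tag{A.2}$$

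The constant $\rho_0$ is chosen last, large enough for all the requirements below. The assumptions are preserved when the process is restarted at a stopping time, so every lemma also applies conditionally from such a time.

The first lemma evaluates expectations over a thin slab.

**Lemma A.1.** Let $u$ be a unit vector, $\rho>0$ and $m=\rho\langle u,z_t\rangle$. Let $h$ be tame, let $U$ be an integrable function of $P_uz_t$, and let $j\in\{0,1\}$. Then
$$\mathbb E_t[h(m)\,o_t^j\,U]=\frac{\int h}{\rho}\,\mathbb E_t\big[\varphi(\langle u,\zeta_t\rangle)\,b_t(P_uz_t)^j\,U\big]+O\Big(\frac{\mathbb E_t|U|}{\rho^2}\Big).$$
Moreover, for all $\rho\ge0$ and $L\ge0$,
$$\mathbb P_t\big(|m|\le\gamma,\ \|P_uz_t\|\ge L\big)\ge\frac{c}{1+\rho}\,\mathbb P(N(0,1)\ge L).\tag{A.3}$$

The next two lemmas control the norm. Passing to a power with constant drift is the method of Lamperti (1960).

**Lemma A.2.** In every round,
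$$|\mathbb E_t\Delta Y_t|\le C\eta,\qquad\mathbb E_t(\Delta Y_t)^2\le C\eta^2(1+\rho_t),\qquad\mathbb E_tq_t\ge\frac c{1+\rho_t}.$$
If $\rho_t\ge1$, then
$$\mathbb E_t\Delta Y_t=\tfrac32\eta\big(\Lambda_t+O(1/\rho_t)\big),\qquad\mathbb E_tq_t=\frac{2\gamma f_t}{\rho_t}+O(\rho_t^{-2}).$$

**Lemma A.3.** Suppose that $\Lambda_t\ge c$ for all $t$ and that $\rho_1\ge\rho_0$. There is a stopping time $\tau$ such that $\rho_t\asymp R_t$ and $\rho_t\ge1$ for $t<\tau$. With probability at least $1-C\eta/\rho_1^2$, we have $\tau=\infty$ and $\mathrm{Query}(T)\asymp\eta^{-1/3}T^{2/3}$ for all $T\ge\rho_1^3/\eta$.

The remaining lemmas control the direction. Its effective step size decays as the norm grows, as it does in scale-invariant networks (Arora et al., 2019).

**Lemma A.4.** If $\rho_t\ge1$, then
$$\Big\|\mathbb E_t\delta_t-\frac{\gamma\eta}{\rho_t^2}G_t(u_t)\Big\|\le\frac{C\eta}{\rho_t^3},\qquad\frac{c\eta^2}{\rho_t^3}\le\mathbb E_t\|\delta_t\|^2\le\frac{C\eta}{\rho_t^3}.$$
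For every unit $v$ and $k\in\{2,3\}$,
$$\mathbb E_t|\langle\delta_t,v\rangle|^k\le C\eta^k\rho_t^{-k-1}\big(\|P_{u_t}v\|+1/\rho_t\big)^k.$$

**Lemma A.5.** Let $u$ and $u'$ be unit vectors.

(a) Under Assumption 3.4, $\langle G_t(u),u^*\rangle\ge c\|P_uu^*\|^2$.

(b) Under Assumption 3.3, $G=G_t$ does not depend on $t$. It satisfies $\|G(u)\|\le C$ and $\nabla\mathrm{err}(u)=-G(u)$, and
$$\mathrm{err}(u')\le\mathrm{err}(u)-\langle G(u),u'-u\rangle+C\|u'-u\|^2.$$

(c) Under both assumptions, there is a matrix $A$ such that $\|Av\|\ge c\|v\|$ for all $v\perp u^*$, and
$$\|G(u)+AP_{u^*}u\|\le C\|u-u^*\|^2.$$

**Lemma A.6.** Let $X_t=\|u_t-u^*\|^2$. Suppose that Assumption 3.4 holds, $\lambda>0$, $\rho_1\ge\rho_0$ and $X_1\le3$. Let $\tau'$ be the minimum of $\tau$ and the first time at which $X_t>7/2$. Then $\mathbb P(\tau'<\infty)\le C\eta/\rho_1$, and
$$\mathbb E[X_t^2;\,t<\tau']^{1/2}\le C/R_t+4(\rho_1/R_t)^5.$$

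### A.1 Proof of Theorem 5.1

**Part (a).** By (A.1), $\Lambda_t\ge c$. The finite-time claim follows from Lemma A.3 and (A.2).

For a general $\theta_1$, note that $|\psi_t|\ge c$ in every queried round, by admissibility. In such a round $\rho_{t+1}\ge c\eta\|P_{u_t}z_t\|$. By (A.3), whenever $\rho_t<\rho_0$, the conditional probability that $\rho_{t+1}\ge\rho_0$ is bounded below by a positive number independent of $t$. Hence $\rho_t\ge\rho_0$ infinitely often, almost surely.

Start a trial at the first such time, and say that it fails when the stopping time of Lemma A.3 occurs. After a failure, start a new trial at the next such time. Each trial fails with conditional probability at most $1/2$, so almost surely some trial never fails. Thus $\rho_t\asymp(\eta t)^{1/3}$ for all large $t$.

The conditional variance of $q_t$ is then of order at most $t^{-1/3}$. Lemma C.2 with $a_t=t^{2/3}$ and Lemma A.2 give
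$$\mathrm{Query}(T)=\sum_{t\le T:\ \rho_t\ge1}\frac{2\gamma f_t}{\rho_t}+o(T^{2/3})\tag{A.4}$$
almost surely. This proves (5.1).

**Part (d).** For $t\le T$, Lemma A.2 gives $\mathbb E\rho_t^3\le\rho_1^3+C\eta T$. By Jensen's inequality,
$$\mathbb Eq_t\ge\frac{c}{1+\mathbb E\rho_t}\ge c(\eta T)^{-1/3}.$$
Summing over $t\le T$ proves the claim.

**Part (b).** By (A.1), $\Lambda_t\le-c$ when $\eta d$ is small enough. By Lemma A.2, there is a constant $r$ such that $\mathbb E_t\Delta Y_t\le-c\eta$ when $\rho_t>r$. When $\rho_t\le r$, we have $\mathbb E_t\Delta Y_t\le C\eta$ and $\mathbb E_tq_t\ge c$. In both cases,
$$\mathbb E_t\Delta Y_t\le-c\eta+C\eta\,\mathbb E_tq_t.\tag{A.5}$$
Summing and using $Y_{T+1}\ge0$ proves the bound in expectation.

Since $\mathbb E\rho_t\le(\rho_1^3+C\eta t)^{1/3}$, the series $\sum_tt^{-2}\mathbb E(\Delta Y_t)^2$ converges. By Lemma C.2, the martingale parts of $Y_T$ and of $\mathrm{Query}(T)$ are almost surely $o(T)$. Summing (A.5) now gives
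$$0\le-c\eta T+C\eta\,\mathrm{Query}(T)+o(T),$$
which is the almost sure bound.

**Part (c).** Here $f_t=f:=(2\pi)^{-1/2}$ and $\Lambda_t=f\lambda_\eta$ in every round. The proofs of (a) and (b) used the index only through a bound on $\Lambda_t$. They therefore apply, with constants that depend on $\lambda_\eta$. This settles the case $\lambda_\eta<0$.

If $\lambda_\eta>0$, then $\rho_t$ is of order $t^{1/3}$. Lemma A.2 and Lemma C.2 with $a_t=t$ give $Y_T/T\to\frac32\eta f\lambda_\eta$. By (A.4),
$$\frac{\mathrm{Query}(T)}{T^{2/3}}\to3\gamma f\Big(\frac32\eta f\lambda_\eta\Big)^{-1/3}=\gamma\Big(\frac9{\pi\eta\lambda_\eta}\Big)^{1/3}.\qquad\blacksquare$$

### A.2 Proof of Theorem 5.3

Let $\mathcal E=\{\tau=\infty\}$. For $t<\tau$, Lemmas A.4 and A.5(b) give
$$\mathbb E_t\,\mathrm{err}(u_{t+1})-\mathrm{err}(u_t)\le-\frac{c\eta}{R_t^2}\|G(u_t)\|^2+\frac{C\eta}{R_t^3}.$$
Multiply by $\mathbf 1\{t<\tau\}$, take expectations, and sum over $T\le t<2T$. The left side telescopes to at least $-1$, and $R_t^3\asymp\eta T$ in this range. Hence
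$$\frac{\eta}{(\eta T)^{2/3}}\sum_{t=T}^{2T-1}\mathbb E\big[\|G(u_t)\|^2;\,t<\tau\big]\le C.$$
Since $\nabla\mathrm{err}(u_t)=-G(u_t)$, this is the claim. $\blacksquare$

### A.3 Proof of Theorem 5.4

The initial condition says that $X_1\le3$. Let $\mathcal E$ be the intersection of $\{\tau'=\infty\}$ with the event of Lemma A.3.

We first show that recommending with a unit vector $u$ has conditional expected regret at most $C\|u-u^*\|^2$. This is immediate if $\|u-u^*\|>1$. Otherwise $\langle u,u^*\rangle\ge1/2$, and a wrong recommendation forces
$$|\langle u^*,z_t\rangle|\le2|\langle P_{u^*}u,z_t\rangle|.$$
Given $\zeta_t$ and $P_{u^*}w_t$, the variable $\langle u^*,z_t\rangle$ has density at most one. So the expected regret is at most $C\,\mathbb E_t\langle P_{u^*}u,z_t\rangle^2\le C\|u-u^*\|^2$.

**Part (a).** The event $\{t<\tau'\}$ contains $\mathcal E$ and is determined before round $t$. Hence
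$$\mathbb E[\mathrm{Regret}(T);\mathcal E]\le C\sum_{t\le T}\mathbb E[X_t;\,t<\tau'].$$
Lemma A.6 and (A.2) give the stated bound.

**Part (b).** We adapt the averaging argument of Polyak and Juditsky (1992). The quantity that telescopes here is $W_t=\rho_t^3u_t$. We have
$$\Delta W_t=\rho_t^3\delta_t+(\Delta Y_t)\,u_{t+1},\qquad u_{t+1}=u_t+\delta_t.$$
For $t<\tau'$, Lemmas A.2 and A.4 and the Cauchy–Schwarz inequality give
$$\|\mathbb E_t\Delta W_t-\gamma\eta\rho_tG(u_t)\|\le C\eta,\qquad\mathbb E_t\|\Delta W_t\|^2\le C\eta\rho_t^3.$$

Let $T\ge\rho_1^4/\eta$. The martingale
$$M_T=\sum_{t<T}\mathbf 1\{t<\tau'\}(\Delta W_t-\mathbb E_t\Delta W_t)$$
satisfies $\mathbb E\|M_T\|^2\le C\eta TR_T^3\le C(\eta T)^2$. On $\{T<\tau'\}$, both $\|W_1\|$ and $\|W_T\|$ are at most $C\eta T$, and $\|\rho_TG(u_T)\|\le CT$. Telescoping gives, on this event,
$$\Big\|\sum_{t\le T}\rho_tG(u_t)\Big\|\le CT+\frac C\eta\|M_T\|.\tag{A.6}$$

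Put $Z_T=\|\sum_{t\le T}(\theta_t-\rho_tu^*)\|$. Since $u_t-u^*=P_{u^*}u_t-\frac12X_tu^*$, Lemma A.5(c) yields
$$Z_T\le C\Big\|\sum_{t\le T}\rho_tG(u_t)\Big\|+C\sum_{t\le T}\rho_tX_t.$$
By Minkowski's inequality, Lemma A.6 and (A.2), the $L^2$ norm of the last sum on $\{T<\tau'\}$ is at most
$$C\sum_{t\le T}\big(1+\rho_1^5R_t^{-4}\big)\le C(T+\rho_1^4/\eta)\le CT.$$
Together with (A.6), this gives
$$\mathbb E[Z_T^2;\,T<\tau']\le CT^2.\tag{A.7}$$

Let $S_T=\sum_{t\le T}\rho_t$. By Lemma C.3(b), $\|\bar u_T-u^*\|\le2Z_T/S_T$. On $\{T<\tau'\}$ we have $S_T\ge cT(\eta T)^{1/3}$. Therefore
$$\mathbb E[\|\bar u_T-u^*\|^2;\,T<\tau']\le C(\eta T)^{-2/3}.$$
Summing as in part (a), and charging a constant to each round before $\rho_1^4/\eta$, gives the regret bound.

**Part (c).** By Theorem 5.1(a), $\rho_t\asymp(\eta t)^{1/3}$ eventually. We claim that $X_t\le3$ infinitely often, almost surely.

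Let $\bar X_t=4-X_t=\|u_t+u^*\|^2$. Then
$$\Delta\bar X_t=2\langle u_t+u^*,\delta_t\rangle+\|\delta_t\|^2,\qquad\|P_{u_t}u^*\|^2=X_t\bar X_t/4,$$
and $G_t(u_t)\perp u_t$. If $X_t>3$ and $\rho_t\ge C_0/\eta$ for a large constant $C_0$, Lemmas A.4 and A.5(a) give
$$\mathbb E_t\Delta\bar X_t\ge\frac{c\eta\bar X_t}{\rho_t^2}-\frac{C\eta\bar X_t^{1/2}}{\rho_t^3}+\frac{c\eta^2}{\rho_t^3}\ge\frac{c\eta^2}{\rho_t^3}-\frac{C\eta}{\rho_t^4}\ge\frac{c\eta^2}{2\rho_t^3}.$$
Fix $t_0$, and stop at the first $t\ge t_0$ with $X_t\le3$ or $\rho_t<C_0/\eta$. The stopped process is a bounded submartingale, so the sum of its drifts is almost surely finite. Since $\sum_t\rho_t^{-3}=\infty$, it stops almost surely. This holds for every $t_0$, and $\rho_t\to\infty$, so the claim follows.

Now run trials as in Section A.1. A trial starts when $\rho_t\ge\rho_0$ and $X_t\le3$, and fails at the stopping time $\tau'$. The $k$th trial is started with probability at most $2^{1-k}$. Let $\mathcal S_k$ be the event that it is started and never fails. Almost surely one of these events occurs.

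On $\mathcal S_k$, the rounds before the trial contribute $o(T)$ to $Z_T$. The remaining rounds obey (A.7), conditionally on the start of the trial, once $T$ is large. By Markov's inequality,
$$\limsup_T\mathbb P(Z_T^2>MT^2,\ \mathcal S_k)\le C2^{-k}/M.$$
Sum over $k$ by dominated convergence. The result follows because $S_T\ge cT(\eta T)^{1/3}$ eventually. $\blacksquare$

### A.4 Proof of Theorem 5.6

The KL divergence between Bernoulli laws with means $\sigma(a)$ and $\sigma(a')$ is at most $(a-a')^2/8$.

**Part (a).** We use Assouad's method. Let $k=d-1$ and $\epsilon\le1/2$. Draw $\omega$ uniformly from $\{\pm1\}^k$ and set
$$u^\omega=\big(\sqrt{1-\epsilon^2},\ \epsilon\omega/\sqrt k\big).$$
Let $\mathbb P_\omega$ be the law of the transcript, and let $\omega^j$ be $\omega$ with coordinate $j$ flipped. By the chain rule,
$$\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le\frac{\epsilon^2N}{2k}\,\mathbb E\max_{t\le T}\|z_t\|^2\le\frac{C\epsilon^2N(d+\log T)}k.$$

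Choose $\epsilon^2=c\varepsilon$ so that the average of the $k$ terms is at most $1/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$. Let $H$ be the fraction of the last $k$ coordinates on which $\hat u$ has the wrong sign, with zero counted as positive. Then $\mathbb EH\ge1/4$, so $\mathbb P(H\ge1/8)\ge1/7$. Since $\|\hat u-u^\omega\|^2\ge H\epsilon^2$, the first claim follows.

For the regret, condition on the history and on the learner's randomness. The recommendation in round $t$ is then a function of $z_t$. Let $\ell_t(\omega)$ be its expected regret under $u^\omega$.

Suppose that $u^\omega$ and $u^{\omega'}$ form an angle $\alpha$. The middle third of their disagreement wedge has probability at least $c\alpha$. On a constant fraction of it, both margins have absolute value at least $c\alpha$, and any recommendation is wrong for one of the two. Hence
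$$\ell_t(\omega)+\ell_t(\omega')\ge c\|u^\omega-u^{\omega'}\|^2.$$
The minimizer $\hat\omega$ of $\ell_t$ is an estimator, and $\ell_t(\omega)\ge c\|u^{\hat\omega}-u^\omega\|^2$. The bound $\mathbb EH\ge1/4$ for this estimator gives $\mathbb E\ell_t(\omega)\ge c\epsilon^2$. Summing over $t$ proves the second claim.

**Part (b).** Let $\mathcal V$ be a $1/8$-separated subset of the unit ball of $e_1^\perp$ with $|\mathcal V|\ge8^{d-1}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $\epsilon\le1/4$ and $v\in\mathcal V$, put
$$s=\langle v,z\rangle,\qquad r=\sqrt{1+s^2},\qquad p_v(z)=z_1+\epsilon s\,\chi\Big(\frac{z_1}{\sqrt\epsilon\,r}\Big),\qquad b_v=\tanh(p_v/2).$$

The partial derivatives of $\chi(z_1/(\sqrt\epsilon r))$ in $(z_1,s)$ of order $j\le2$ are $O((\sqrt\epsilon r)^{-j})$. So the first two derivatives of $p_v$ and $b_v$ are bounded by an absolute constant.

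Where $\chi<1$ we have $|\epsilon s|\le|z_1|/2$. Hence $p_v$ always has the sign of $z_1+\epsilon s$ and at least a third of its absolute value. All three assumptions therefore hold, with $\xi=0$ and with $u^*$ the direction of $e_1+\epsilon v$. These directions are $c\epsilon$-separated.

The KL divergence of one labeled pair from the instance $b=\tanh(z_1/2)$ is at most
$$\tfrac18\,\mathbb E\big[\epsilon^2s^2\,\mathbf 1\{|z_1|\le2\sqrt\epsilon r\}\big]\le C\epsilon^{5/2}.$$
Take $\epsilon=c\min\{1,(d/N)^{2/5}\}$. The mutual information between a uniform $v$ and the sample is then at most $\frac16\log|\mathcal V|$. By Fano's inequality, every test errs with probability at least $1-\frac16-\frac13=\frac12$. Rounding $\hat u$ to the nearest candidate direction proves the claim. $\blacksquare$

### A.5 Proof of Proposition 5.7

Let $\theta^*=(1,-3)$. Let $z_t=(2,1)$ with probability $p$ and $z_t=(1,0)$ otherwise. The true margins are $-1$ and $1$.

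If only $(1,0)$ is shown, then $\theta_t=(h_t,0)$. The coordinate $h_t$ leaves $[-\gamma,\gamma]$ almost surely, because a long enough run of equal labels forces it out. Choose $p>0$ so small that, with probability at least $0.9$, this happens before $(2,1)$ first appears.

At that time the two margins are $h_t$ and $2h_t$. They have the same sign and lie outside the band. All inner products between the two feature vectors are positive, so each later update increases both margins in absolute value. ADPO never queries again. The last iterate, and eventually the average, errs on one of the two pairs forever. $\blacksquare$

## B Proof of Lemmas in Appendix A

In one-step calculations we drop the index $t$ and write $P=P_u$.

### B.1 Proof of Lemma A.1

Given $(\zeta,b,Pw)$, the variable $\langle u,z\rangle$ is normal with mean $\langle u,\zeta\rangle$ and variance one. Therefore
$$\mathbb E[h(m)o^jU]=\frac1\rho\int h(a)F(a/\rho)\,da,\qquad F(s)=\mathbb E\big[\varphi(s-\langle u,\zeta\rangle)\,b(su+Pz)^j\,U\big].$$
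The function $F$ is Lipschitz with constant $(1+K)\mathbb E|U|$, and $\int|ah(a)|\,da\le C$. Replacing $F(a/\rho)$ by $F(0)$ proves the expansion.

For (A.3), the two events are independent given $\zeta$. With probability at least $1/2$ we have $|\langle u,\zeta\rangle|\le2K$. The first event then has conditional probability at least $2\gamma\varphi(\gamma+2K)/(1+\rho)$. For any unit $v\perp u$, the variable $\langle v,z\rangle$ is conditionally a shifted standard normal. So the second event has conditional probability at least $\mathbb P(N(0,1)\ge L)$. $\blacksquare$

### B.2 Proof of Lemma A.2

Both claims about $q$ follow from Lemma A.1.

Suppose that $\rho\ge1$. By (4.1),
$$D=2\eta m\psi+\eta^2\psi^2\big(\|Pz\|^2+m^2/\rho^2\big),$$
where
$$m\psi=mg(m)+o\cdot\frac{mq}2,\qquad\psi^2=\Big(\frac q4+g(m)^2\Big)+o\cdot qg(m).$$
Both coefficients of $o$ are odd in $m$, so they integrate to zero. The other two terms integrate to $\lambda/2$ and $V$. Lemma A.1 and $\eta d\le1$ give
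$$\mathbb ED=\frac\eta\rho\big(\Lambda+O(1/\rho)\big).$$

Also $|D|\le\eta h(m)(1+\|Pz\|^2/d)$ for a tame $h$. So Lemma A.1 gives $\mathbb E|D|^k\le C\eta^k/\rho$ for $k=2,4$. By Lemma C.3(a),
$$0\le\Delta Y-\tfrac32\rho D\le\frac{D^2}{2\rho}.$$
This yields the expansion of $\mathbb E\Delta Y$ and the bound $\mathbb E(\Delta Y)^2\le C\eta^2\rho$. Since $|\Lambda|\le C$, it also yields $|\mathbb E\Delta Y|\le C\eta$.

If $\rho<1$, then $|D|\le C\eta(1+\|z\|^2/d)$ and $|\Delta Y|\le C(|D|+|D|^{3/2})$. Hence $\mathbb E(\Delta Y)^2\le C\eta^2$, which implies both bounds on $\Delta Y$. $\blacksquare$

### B.3 Proof of Lemma A.3

By Lemma A.2, there are constants $r\ge1$ and $0<a\le1\le\bar a$ such that, whenever $\rho_t\ge r$,
$$a\eta\le\mathbb E_t\Delta Y_t\le\bar a\eta,\qquad\mathbb E_tq_t\asymp1/\rho_t.$$
Let $\tau$ be the first $t$ with $Y_t\notin[aR_t^3/2,\ 2\bar aR_t^3]$. If $\rho_0$ is large enough, then $\rho_t\ge r$ for all $t<\tau$.

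Let $M_t=\sum_{s<\min(t,\tau)}(\Delta Y_s-\mathbb E_s\Delta Y_s)$. If $\tau<\infty$, then $Y_\tau-M_\tau\in[aR_\tau^3,\bar aR_\tau^3]$, and so $|M_\tau|\ge aR_\tau^3/2$. By Lemma C.1, Lemma A.2 and (A.2),
$$\mathbb P(\tau<\infty)\le C\sum_t\frac{\eta^2R_t}{R_t^6}\le\frac{C\eta}{\rho_1^2}.$$

On $\{\tau=\infty\}$, for $T\ge\rho_1^3/\eta$,
$$\sum_{t\le T}\mathbb E_tq_t\asymp\sum_{t\le T}R_t^{-1}\asymp R_T^2/\eta\asymp\eta^{-1/3}T^{2/3}.$$
Apply Lemma C.1 to the differences $\mathbf 1\{t<\tau\}(q_t-\mathbb E_tq_t)$ with boundary $c'R_T^2/\eta$, where $c'$ is a small constant. The boundary is crossed with probability at most $C\sum_t\eta^2R_t^{-5}\le C\eta/\rho_1^2$. If it is not crossed and $\tau=\infty$, the query bound holds. $\blacksquare$

### B.4 Proof of Lemma A.4

The new direction is that of $u+n$, where $n=\eta\psi z/\rho$. By Lemma C.3(b),
$$\|\delta\|\le2\|n\|,\qquad\|\delta-Pn\|\le C\|n\|^2.$$
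For $k\in\{1,2,3\}$ and unit $v$, Lemma A.1 and $\eta d\le1$ give
$$\mathbb E\|n\|^{2k}\le\frac C\rho\Big(\frac{\eta^2d}{\rho^2}\Big)^k\le\frac{C\eta^k}{\rho^{2k+1}},\qquad\mathbb E|\langle Pn,v\rangle|^k\le\frac{C\eta^k\|Pv\|^k}{\rho^{k+1}}.$$
These imply the upper moment bounds.

Since $\int g=0$ and $\int\frac12\mathbf 1\{|m|\le\gamma\}\,dm=\gamma$, Lemma A.1 also gives
$$\mathbb E[\psi\langle Pz,v\rangle]=\frac\gamma\rho\langle G(u),v\rangle+O(\rho^{-2}),$$
uniformly over unit $v$. Together with $\mathbb E\|n\|^2\le C\eta/\rho^3$, this proves the expansion of $\mathbb E\delta$.

By (A.3), the event $\{|m|\le\gamma,\ \|Pz\|\ge1\}$ has probability at least $c/\rho$. On it, $\|Pn\|\ge c\eta/\rho$ and $|\langle u,n\rangle|\le C$. Hence
$$\|\delta\|\ge\frac{\|Pn\|}{\|u+n\|}\ge\frac{\|Pn\|}{C+\|Pn\|}\ge\frac{c\eta}\rho,$$
which proves the lower bound. $\blacksquare$

### B.5 Proof of Lemma A.5

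**(a)** Let $\kappa=\|Pu^*\|$. We may assume $\kappa>0$, and we put $v=Pu^*/\kappa$. Then
$$\langle G(u),u^*\rangle=\mathbb E\big[\varphi(\langle u,\zeta\rangle)\,b(Pz)\,\langle u^*,Pz\rangle\big],\qquad\langle u^*,Pz\rangle=\kappa\langle v,z\rangle.$$
The integrand is nonnegative by Assumption 3.4.

The density of $\langle v,z\rangle$ is at most $0.4$, so $|\langle v,z\rangle|\ge1/2$ with probability at least $0.6$. The variable
$$\langle\xi,Pz\rangle=\langle\xi,\zeta\rangle-\langle\xi,u\rangle\langle u,\zeta\rangle+\langle P\xi,w\rangle$$
has absolute first moment at most $C$. So $|\langle u,\zeta\rangle|+|\langle\xi,Pz\rangle|\le C$ with probability at least $0.9$. On the intersection of these two events, the integrand is at least $c\kappa^2$.

**(b)** Extend $G$ to all $u\in\mathbb R^d$ by reading $P_uz$ as $z-\langle u,z\rangle u$. Along a unit direction $v$, the first two derivatives of $P_uz$ are
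$$-\langle v,z\rangle u-\langle u,z\rangle v\qquad\text{and}\qquad-2\langle v,z\rangle v.$$
Fix a unit $a$ and let $\|u\|\le1$. The integrand of $\langle G(u),a\rangle$ and its first two derivatives along $v$ are bounded by
$$C\big(1+|\langle v,\zeta\rangle|+|\langle u,z\rangle|+|\langle v,z\rangle|+|\langle a,z\rangle|\big)^3,$$
whose expectation is at most $C$. Differentiation under the expectation is justified by the integrable bound $C(1+\|\zeta\|+\|z\|)^3$. So $G$ and its first two directional derivatives have norm at most $C$ on the unit ball.

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. As $\epsilon\to0$, the function $\frac12-\frac12\mathbb E[o\operatorname{clip}(\langle\theta,z\rangle/\epsilon)]$ converges to $\mathrm{err}(\theta)$ for $\theta\ne0$. Its gradient is
$$-\frac1{2\epsilon}\mathbb E\big[o\,z\,\mathbf 1\{|\langle\theta,z\rangle|\le\epsilon\}\big].$$
The component along $\theta$ is $O(\epsilon)$, locally uniformly. Apply Lemma A.1 with $\rho=\|\theta\|/\epsilon$ to the orthogonal component. The gradient converges locally uniformly to $-G(\theta/\|\theta\|)/\|\theta\|$, which is therefore $\nabla\mathrm{err}(\theta)$.

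This gradient is $C$-Lipschitz on $\{\|\theta\|\ge1/2\}$. Taylor's theorem gives the stated inequality when $\|u'-u\|\le1$. Otherwise it follows from the boundedness of $\mathrm{err}$ and $G$.

**(c)** By continuity and Assumption 3.4, $b$ vanishes on $(u^*)^\perp$. So $G(u^*)=0$. Let $A$ be minus the Jacobian of $G$ at $u^*$. The derivative bounds in (b), with the identity $u-u^*=P_{u^*}u-\frac12\|u-u^*\|^2u^*$, give the expansion.

For a unit $v\perp u^*$, put $u_h=u^*\cos h+v\sin h$. Since $G(u_h)\perp u_h$, part (a) gives
$$\langle G(u_h),u^*-u_h\rangle\ge c\sin^2h.$$
Dividing by $h^2$ and letting $h\to0$ gives $\langle Av,v\rangle\ge c$. $\blacksquare$

### B.6 Proof of Lemma A.6

We have $\Delta X=-2\langle\delta,u^*\rangle$ and $\|Pu^*\|^2=X(4-X)/4$. For $t<\tau'$, the latter lies between $X/8$ and $X$. Lemmas A.4 and A.5(a) give
$$\mathbb E\Delta X\le-\frac{c\eta X}{\rho^2}+\frac{C\eta}{\rho^3},\qquad\mathbb E(\Delta X)^2\le\frac{C\eta^2}{\rho^3}\Big(X+\frac1{\rho^2}\Big),\qquad\mathbb E|\Delta X|^3\le\frac{C\eta^3}{\rho^4}.\tag{B.1}$$

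*Exit probability.* Let $J_t=(X_t-3)_+$. By Taylor's theorem,
$$\Delta(J^3)\le3J^2\Delta X+3J(\Delta X)^2+|\Delta X|^3.$$
If $J>0$ and $\rho_0$ is large enough, the first bound in (B.1) is at most $-c\eta/\rho^2$. Thus, for $t<\tau'$,
$$\mathbb E\Delta(J^3)\le-\frac{c\eta J^2}{\rho^2}+\frac{C\eta^2J}{\rho^3}+\frac{C\eta^3}{\rho^4}\le\frac{C\eta^3}{\rho^4}.$$
Since $J_1=0$, (A.2) gives $\mathbb EJ^3_{\min(t,\tau')}\le C\eta^2/\rho_1$ for all $t$. An exit through $X>7/2$ makes $J^3>1/8$, so it has probability at most $C\eta^2/\rho_1$. Adding $\mathbb P(\tau<\infty)$ proves the first claim.

*Second moment.* By (B.1) and Young's inequality, for $t<\tau'$,
$$\mathbb E\Delta(X^2)=2X\,\mathbb E\Delta X+\mathbb E(\Delta X)^2\le-\frac{c\eta X^2}{\rho^2}+\frac{C\eta}{\rho^4}.$$
So $\alpha_t=\mathbb E[X_t^2;\,t<\tau']$ satisfies
$$\alpha_{t+1}\le(1-c_1\eta R_t^{-2})\alpha_t+C_1\eta R_t^{-4}$$
for constants $c_1\le1$ and $C_1$.

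We show by induction that
$$\alpha_t\le B_t:=\frac{2C_1}{c_1R_t^2}+16\Big(\frac{\rho_1}{R_t}\Big)^{10}.$$
This holds for $t=1$. If it holds for $t$, the recursion gives $\alpha_{t+1}\le(1-c_1\eta R_t^{-2}/2)B_t$. When $\rho_0\ge8/c_1$,
$$1-\frac{c_1\eta}{2R_t^2}\le1-\frac{4\eta}{R_t^3}\le\Big(\frac{R_t}{R_{t+1}}\Big)^{10},$$
and hence $\alpha_{t+1}\le B_{t+1}$. Taking square roots completes the proof. $\blacksquare$

## C Auxiliary Lemmas

In the first two lemmas, $(\epsilon_t)$ is a square-integrable martingale difference sequence, and $(a_t)$ is deterministic, positive and nondecreasing.

**Lemma C.1** (Hájek–Rényi inequality; Chow, 1960).
$$\mathbb P\Big(\exists T:\ \Big|\sum_{t\le T}\epsilon_t\Big|\ge a_T\Big)\le\sum_t\frac{\mathbb E\epsilon_t^2}{a_t^2}.$$

**Lemma C.2** (Hall and Heyde, 1980, Theorem 2.18). If $a_t\to\infty$, then $a_T^{-1}\sum_{t\le T}\epsilon_t\to0$ almost surely on the event $\{\sum_ta_t^{-2}\mathbb E_t\epsilon_t^2<\infty\}$.

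**Lemma C.3.** (a) For $x\ge-1$, we have $0\le(1+x)^{3/2}-1-\frac32x\le x^2/2$.

(b) If $u$ is a unit vector and $u'$ is the direction of $u+n$, then $\|u'-u\|\le2\|n\|$ and $\|u'-u-P_un\|\le C\|n\|^2$.

*Proof.* (a) The lower bound is convexity. For $x\ge0$, Taylor's theorem gives the upper bound. For $x\in[-1,0]$, the remainder is a power series in $|x|$ that starts at order two. Its coefficients are positive and sum to $1/2$.

(b) The first bound follows from $\|u'-(u+n)\|=|1-\|u+n\||\le\|n\|$. The second follows from Taylor's theorem when $\|n\|\le1/2$, and from the first bound otherwise. $\blacksquare$
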